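# A Cube-Root Law for the State Size of Mamba on Random LIS Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent models such as Mamba replace the growing cache of a Transformer by a state of fixed size. Ren, Li and Liu (2024) asked whether this saves anything on dynamic programming (DP) problems, and tested the question on the Longest Increasing Subsequence (LIS) task. Their constructions have linear size, and a linear state is known to be necessary for LIS in the worst case. Models are tested on random instances, however, which raises a different question: *how much state does a typical instance require?* We determine the exponent. On $n$ independent uniform tokens from a large alphabet, the smallest state that gives the exact answer with probability $1-1/n$ has $n^{1/3+o(1)}$ bits. Mamba attains this bound without Chain of Thought (CoT). No recurrent model can beat it, whatever its depth or CoT length, and even a small constant error probability requires $\Omega(n^{1/6})$ bits. In contrast, writing out the DP table in the standard CoT format requires $\Omega(n\log n)$ bits. Thus Mamba can save a polynomial factor in memory on this task, and the standard CoT format removes the saving.

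## 1 Introduction

A Transformer can consult every earlier token, at the price of a cache that grows with the input. Mamba (Gu and Dao, 2023) keeps only a fixed-size state. This limits its ability to copy and retrieve (Jelassi et al., 2024; Arora et al., 2024; Wen et al., 2024), but it is less clear what it means for reasoning tasks whose answer is short.

Ren, Li and Liu (2024) studied this question through DP problems. They constructed Mamba layers whose size is linear in the length of the reasoning chain, and smaller layers for problems with a locality property. LIS is their main benchmark and their example of a problem without locality. In their LIS experiments, Mamba did worse with CoT than when it answered directly. Their theorems on DP are upper bounds, so they do not determine how much state the task needs.

The streaming literature settles the worst case, where exact LIS needs linear memory (Gopalan et al., 2007; Sun and Woodruff, 2007). The hard inputs are built to encode a retrieval problem and look nothing like random sequences. On random sequences, patience sorting uses about $\sqrt n$ words. We know of no earlier one-pass algorithm with a smaller exponent and no earlier polynomial lower bound.

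We show that the correct exponent is $1/3$. It comes from the width of the region in which a longest subsequence of a random sequence wanders. The main work is the lower bound, where we must find a retrieval problem inside an input that we do not control. Our results are as follows:

- Mamba computes the exact LIS length of a random sequence with error probability $1/n$, using $n^{1/3}\operatorname{polylog}n$ bits of state (Section 3.1).
- Every recurrent model with error probability at most $n^{-1/3-\gamma}$, for any fixed $\gamma>0$, needs $n^{1/3-o(1)}$ bits. For a small constant error probability we prove the weaker bound $\Omega(n^{1/6})$ (Section 3.2).
- Every recurrent model that gets a constant fraction of the standard CoT right needs $\Omega(n\log n)$ bits (Section 4).

## 2 Preliminaries

**The task:** The tokens $x_1,\dots,x_n$ are independent and uniform in $\{1,\dots,m\}$, where $m=n^3$. Let $\mathrm{dp}(i)$ be the length of a longest strictly increasing subsequence ending at position $i$. The answer is $\mathrm{LIS}(x)=\max_i\mathrm{dp}(i)$. All statements are for sufficiently large $n$.

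**Mamba layer:** We use the layer of Ren, Li and Liu (2024). Its selective state space (SSM) module computes
$$H_i=\widetilde A_i\odot H_{i-1}+b_i(\Delta_i\odot z_i)^{\top},\qquad o_i=H_i^{\top}c_i+d\odot z_i .$$
Here $b_i,c_i,\Delta_i$ are computed from the current input $z_i$, and the entries of $\widetilde A_i$ have the form $e^{a\Delta}$ for fixed $a\le0$. The module sits inside a gated MLP with a residual connection. As in that paper, embeddings include the position.

**Recurrent model:** Our lower bounds hold in a much broader model.

**Definition 1 (Recurrent model).** A recurrent model with *state size* $s$ reads the tokens once, from left to right, and updates an $s$-bit state by maps $\sigma_i:\{0,1\}^s\times[m]\to\{0,1\}^s$. Its output is a function of the final state. The maps and the output function are arbitrary, and may depend on $n$ and on a random string independent of the input.

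For Mamba, $s$ counts the bits carried between positions in all layers. The definition also covers linear attention, nonlinear RNNs, and Transformers whose cache is compressed to $s$ bits. It allows CoT of any length: tokens generated after the input are part of the output function, and tokens generated between input tokens are part of the maps $\sigma_i$. Error probabilities are over both the input and the random string.

## 3 How Much State Does a Typical LIS Instance Need?

### 3.1 Viewing LIS as a path through random points

Put $T=\sqrt n$ and $N=T^{2/3}=n^{1/3}$. Draw token $i$ at *time* $i/T$ and *height* approximately $Tx_i/m$. The input becomes a set of points of unit density in $[0,T]^2$, and an increasing subsequence becomes a *chain*, that is, a sequence of points increasing in both coordinates.

A longest chain has about $2T$ points and stays within distance about $N$ of the diagonal (Baik et al., 1999; Johansson, 2000). So only about $N$ partial solutions matter at any time.

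**Theorem 1 (Solve LIS with cube-root state).** *Each of the following computes $\mathrm{LIS}(x)$ with error probability at most $1/n$:*

1. *a deterministic recurrent model with state size $O(n^{1/3}\log^2n)$;*
2. *a stack of Mamba layers without CoT, with $O(\log n)$-bit precision, polynomially many parameters, and state size $n^{1/3}\operatorname{polylog}n$.*

The proof is in Appendix A.2. The first model is patience sorting with a sliding window of piles. Its update is nonlinear in the state, so the Mamba construction instead merges short summaries of input blocks along a binary tree.

### 3.2 Limitation of all recurrent models

Most of these $N$ partial solutions look unpromising, and one might hope to discard nearly all of them. Our main result rules this out.

**Theorem 2 (Cube-root state is necessary).** *Fix $\gamma,\delta>0$. Every recurrent model that computes $\mathrm{LIS}(x)$ with error probability at most $n^{-1/3-\gamma}$ has state size at least $n^{1/3-\delta}$.*

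The proof is in Appendices A.3 and A.4. Together with Theorem 1, it shows that the optimal state size is $n^{1/3+o(1)}$ for every error probability between $1/n$ and $n^{-1/3-\gamma}$.

The idea is to cut the input into a past, a thin slice and a future. The future determines the height at which the longest chain crosses the slice, so it acts as a query asking whether the slice has a point there. We show that, given the past, there are on average $\Omega(N)$ heights each queried with probability at least $N^{-2-o(1)}$. A model with much less than $N$ bits knows almost nothing about most of these heights, and therefore errs with probability at least $N^{-1-o(1)}$.

These queries are rare, so a model that tolerates a constant error probability could ignore them. Such a model still needs a polynomial state.

**Theorem 3 (Polynomial state at constant error).** *There are constants $\varepsilon_0,c>0$ such that every recurrent model that computes $\mathrm{LIS}(x)$ with error probability at most $\varepsilon_0$ has state size at least $cn^{1/6}$.*

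The proof is in Appendix A.5. If a few heights received most queries, the points at those heights would have a large effect on the answer. Its variance would then exceed the known order $n^{1/3}$.

## 4 Mamba Equipped with CoT to Solve LIS

In the CoT format of Feng et al. (2023), also used by Ren, Li and Liu (2024), the model first reads the input and then completes the sequence
$$x_1\ \cdots\ x_n\ \mid\ \mathrm{dp}(1)\ \cdots\ \mathrm{dp}(n)\ \mid\ \mathrm{LIS}(x).$$
A Transformer can look back at $x_i$ when it writes $\mathrm{dp}(i)$. A recurrent model must already have stored what it needs.

**Theorem 4 (The standard CoT needs nearly the whole input).** *Fix $\alpha>0$. Suppose that, with probability at least $1/2$, a recurrent model outputs a list of $n$ numbers that agrees with $(\mathrm{dp}(1),\dots,\mathrm{dp}(n))$ in at least $\alpha n$ positions. Then its state size is at least $(\alpha/8-o(1))\,n\log_2n$.*

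The proof is in Appendix A.6. Storing the input takes $O(n\log n)$ bits, so the bound is tight. On the same data, the direct answer needs $n^{1/3+o(1)}$ bits and the prescribed reasoning needs $\Theta(n\log n)$. This gives a rigorous mechanism by which CoT supervision can hurt Mamba, consistent with the experiments of Ren, Li and Liu.

## 5 Related Work

**Comparisons between Transformers and recurrent models:** Jelassi et al. (2024), Arora et al. (2024) and Wen et al. (2024) prove memory lower bounds for copying and retrieval, in the last case also with CoT. Zubić et al. (2026) prove lower bounds for multi-layer SSMs on function composition. Feng et al. (2023) and Yang et al. (2024) developed the DP framework for CoT. We study one DP problem under its natural input distribution and obtain matching exponents.

**Memory requirements of LIS:** Gopalan et al. (2007) and Sun and Woodruff (2007) prove worst-case bounds for exact computation in one pass. Deterministic approximation needs about $\sqrt n$ space (Gopalan et al., 2007; Gál and Gopalan, 2010; Ergün and Jowhari, 2008). Algorithms that may reread the input (Kiyomi et al., 2018; Matsumoto and Kiyomi, 2026) work in a different model. Our Lemma 4 adapts the standard information argument for the Index problem.

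**Random longest chains:** Theorem 1 turns the wandering exponent of Johansson (2000) into an algorithm. Its summaries use the Monge structure familiar from Tiskin (2008). Resampling the first row of a random tableau follows the line-ensemble method of Prähofer and Spohn (2002) and Corwin and Hammond (2014). Random walks above a frozen random wall were studied by Mallein and Miłoś (2018); we prove the explicit estimate that we need. The link between variance and the predictability of an optimal path is a theme of Chatterjee (2014).

## 6 Limitations

We do not determine the exponent at constant error probability, where it lies between $1/6$ and $1/3$. Our results concern LIS with a large alphabet, and do not settle the cost of arbitrary DP problems. Theorem 1(2) saves recurrent memory, but its position-wise layers are large. Finally, the results are asymptotic statements about expressive power, and we do not show that training finds the small-state solution.

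## A Appendix

### A.1 Tools

Recall that $T=\sqrt n$ and $N=T^{2/3}$. Points have coordinates $(t,y)$, for time and height. We write $L(R)$ for the length of a longest chain in a region $R$, and $|R|$ for its area. Constants $c,C>0$ may change from line to line. An event is *overwhelmingly likely* if it fails with probability $n^{-\omega(1)}$.

We use two published results about a Poisson process of intensity one.

**Fact 1** (Baik et al., 1999; Löwe and Merkl, 2001; Löwe et al., 2002). For every axis-parallel rectangle $R$ and every $r\ge0$,
$$\Pr\left[\,\left|L(R)-2\sqrt{|R|}\right|\ge r(1+|R|)^{1/6}\right]\le Ce^{-cr}.$$

**Fact 2.** For every $\rho>0$ there is $K_0$ such that the following holds for all large $t$ and all $\lambda\in[1/2,2]$. The function $A(y)=L([0,t]\times[0,y])$ can be coupled with a Poisson counting function $W$ of rate $\lambda$ so that, with probability at least $1-\rho$:

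- on $[0,\ t/\lambda^2-K_0t^{2/3}]$, every increment of $A$ is at least the corresponding increment of $W$;
- on $[t/\lambda^2+K_0t^{2/3},\ \infty)$, every increment of $A$ is at most the corresponding increment of $W$.

In Fact 2, $W$ is the stationary Hammersley process at time $t$ (Aldous and Diaconis, 1995). The statement combines the local comparison lemma of Cator and Pimentel (2015) with the $O(t^{2/3})$ bound on exit points of Cator and Groeneboom (2006).

We consider three random point sets in $[0,T]^2$:

- the *Poisson model*, of intensity one;
- the *binomial model*, with $n$ independent uniform points;
- the *index model*, with points $(i/T,y_i)$ and independent uniform heights $y_i$.

In the last two, reading the points in time order and setting $x_i=\lceil my_i/T\rceil$ gives our input distribution. Two tokens coincide with probability at most $1/(2n)$. When none do, chains are exactly the increasing subsequences.

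Call a point set *regular* if every rectangle $R\subseteq[0,T]^2$ satisfies
$$\left|L(R)-2\sqrt{|R|}\right|\le(1+|R|)^{1/6}\log^2T .$$

**Lemma 1.** *In all three models, regularity is overwhelmingly likely.*

*Proof.* Fix $R$ and put $r=\log^{3/2}T$. By Chernoff's bound, the number $k$ of points in $R$ is overwhelmingly likely to be within $r\sqrt{1+|R|}$ of $|R|$. Given $k$, the points form a uniform permutation. Apply Fact 1 to a rectangle of area $k$ and condition on its having exactly $k$ points. This costs a factor $O(\sqrt{k+1})$, so $|L(R)-2\sqrt k|\le r(1+k)^{1/6}$ is overwhelmingly likely.

These bounds give the required inequality with a right side smaller by a factor $o(1)$. Take a union bound over rectangles with corners on a grid of spacing $1/T$. Every other rectangle lies between two of these whose areas differ by $O(1)$. ∎

**Lemma 2.** *In a regular point set, let $R$ have duration $u\ge1$ and height in $[u/2,2u]$. Suppose a point $q\in R$ determines a lower-left rectangle $R_1$ and an upper-right rectangle $R_2$ with $L(R_1)+L(R_2)\ge L(R)$. Then $q$ is within vertical distance $Cu^{2/3}\log T$ of the diagonal of $R$.*

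*Proof.* Let $(\alpha,\beta)\in[0,1]^2$ be the relative coordinates of $q$ in $R$. We have
$$\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\le1-(\alpha-\beta)^2/2 .$$
Regularity therefore gives $u(\alpha-\beta)^2\le Cu^{1/3}\log^2T$. ∎

In particular, every longest chain of a regular point set stays within $CN\log T$ of the diagonal. Its $j$-th point $(t,y)$ satisfies $j=L([0,t]\times[0,y])$. Hence, for $D=C_0N\log T$ with $C_0$ a large constant,
$$|y-t|\le D\qquad\text{and}\qquad|j-2t|\le D. \tag{1}$$

### A.2 Proof of Theorem 1

Use the index model, and assume that it is regular and has no equal tokens.

**Part 1.** Start with $p_0=-\infty$ and $p_j=+\infty$ for $j\ge1$. On reading $x_i$, do the following simultaneously for all $j\ge1$ with $|j-2i/T|\le D$: if $p_{j-1}<x_i$, replace $p_j$ by $\min(p_j,x_i)$. Output the largest $j$ for which $p_j$ has become finite.

A finite $p_j$ is always the last token of an increasing subsequence of length $j$. Conversely, by (1) and induction, $p_j$ is at most the $j$-th token of a fixed longest subsequence once that token has been read. So the output is correct. We need to store only the running output and the registers with $|j-2i/T|\le D+1$, which takes $O(D\log n)$ bits.

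**Part 2.** Split the positions recursively into nearly equal halves, stopping at a common depth at which blocks have duration $\Theta(\log^{12}T)$. For a block with time interval $(t,t+u]$, define
$$F(a,b)=L\big((t,t+u]\times(a,b]\big),$$
where $0\le a\le b\le T$ are multiples of $T/m$. Call $(a,b)$ *$k$-relevant* if
$$|a-t|\le kD,\qquad|b-t-u|\le kD,\qquad\left|\frac{b-a}{u}-1\right|\le\frac{k}{\log^2T}.$$

Divide the $(a,b)$-plane into squares of side $w=\min(D,u/\log^3T)$. The *summary* of a block at depth $d$ is the restriction of $F$ to the squares that contain a $2d$-relevant pair. The root's summary includes the answer $F(0,T)$.

*Summaries can be merged.* Every pair in the summary is $(2d+1)$-relevant. We have $F(a,b)=\max_e\,(F_{\rm left}(a,e)+F_{\rm right}(e,b))$. By Lemma 2, a maximizing $e$ is within $Cu^{2/3}\log T\le D$ of the chord from $(t,a)$ to $(t+u,b)$. The two new slopes differ from the slope of this chord by $O(u^{-1/3}\log T)\le1/\log^2T$. Thus $(a,e)$ and $(e,b)$ are $(2d+2)$-relevant for the children and appear in their summaries.

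*Summaries are short.* The value $F(a,b)$ is the maximum, over nondecreasing sequences $\phi$ from $a$ to $b$, of
$$\sum_i\big(\mathbf 1[\phi(i)\ge y_i]-\mathbf 1[\phi(i-1)\ge y_i]\big),$$
where $i$ runs over the block. Replacing two sequences by their pointwise minimum and maximum preserves the sum of their values. So for $a\le a'\le b\le b'$,
$$F(a,b)+F(a',b')\ge F(a,b')+F(a',b).$$

The mixed differences of $F$ on a stored square are therefore nonnegative integers. By regularity, $F$ varies by $O(w+u^{1/3}\log^2T)=O(w)$ on the square, so only $O(w)$ mixed differences are nonzero. On each edge of the square, $F$ is monotone with $O(w)$ steps. These data determine $F$ on the square using $O(w\log n)$ bits. There are $O((D/w)\log^3T)$ stored squares, so a summary has $O(D\log^4n)$ bits.

*Implementation.* A Mamba block with its SSM branch disabled approximates a ReLU MLP (Ren, Li and Liu, 2024, Lemma 2). Stacks of such blocks can evaluate any polynomial-size Boolean circuit at each position, and they carry no state. We use the SSM modules only as counters and registers.

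With $b_i=c_i=1$, one channel computes $H_i=e^{a\Delta_i}H_{i-1}+\Delta_iz_i$. Taking $a=0$ gives a counter. Taking $a=-1$ gives a one-bit register:

- to write a bit $\beta$, use $\Delta_i=10\ln n$ and $z_i=\beta/\Delta_i$;
- to hold it, use $\Delta_i=n^{-10}$ and $z_i=0$.

A control coordinate supplied by earlier layers selects $\Delta_i$ through the Softplus. With $O(\log n)$-bit precision, the stored bit is recovered by rounding at any of the $n$ positions.

A counter and a circular buffer of registers keep the latest $D\operatorname{polylog}n$ tokens that lie within $O(D\log T)$ of the diagonal, together with their positions. By Chernoff's bound, it is overwhelmingly likely that at the end of every leaf the buffer contains all tokens needed for its summary.

For each depth, one further bank of registers holds the summary of the latest left child. When a right child ends, position-wise layers merge the two summaries and pass the result to the next bank. All these computations have polynomial size. The total state is $D\operatorname{polylog}n$ bits, and the error probability is at most $1/(2n)+n^{-\omega(1)}$. ∎

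### A.3 From recurrent models to retrieval

From now on, $f$ is the length of a longest chain in the Poisson model.

**Lemma 3.** *Suppose a recurrent model has state size $s$ and error probability $\varepsilon$. Let $t_1\le T/2$. Give Alice the Poisson points up to time $t_1$, and give Bob the rest. There is a deterministic protocol in which Alice sends $s'=s+O(\log n)$ bits and Bob outputs $f$ with error probability at most $C(\varepsilon+1/n)$.*

*Proof.* The players keep their points in the corridor $|y-t|\le T^{3/4}$ and replace the others. Let $R_A$ and $R_B$ be their regions outside the corridor, so $|R_A|\le n/2$ and $|R_B|\ge n/3$.

Alice fills $R_A$ with a fresh Poisson sample, conditioned on its size being within $T$ of $|R_A|$. This condition has probability at least $1/2$. She runs the model and sends its state and her number of points. Bob fills $R_B$ with $k$ uniform points, choosing $k$ to make the total $n$, and finishes the run.

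It is overwhelmingly likely that the number of corridor points is within $T$ of its mean. In that case $k$ is within $2T$ of $|R_B|$, and the density of the simulated point set relative to the binomial model is at most
$$2\,\frac{\Pr[\mathrm{Poi}(n)=n]}{\Pr[\mathrm{Poi}(|R_B|)=k]}\le C .$$
So, except with probability $C(\varepsilon+1/n)$, the model is correct on the simulated input, that input has no equal tokens, and both the simulated and original point sets are regular. By (1), the two sets then have the same longest chains. Finally, fix all random choices by averaging. ∎

Now take $t_0<t_1$. Let $P$, $Y$ and $Q$ be the points with times in $[0,t_0]$, $(t_0,t_1]$ and $(t_1,T]$. These are the past, the slice and the future, and they are independent. Let $f_0$ be the length of a longest chain in $P\cup Q$.

Fix disjoint *cells* of equal area in the slice. Let $\xi_c$ indicate that cell $c$ contains a point of $Y$, and put $p=\Pr[\xi_c=1]$. Call $c$ *decisive* for $(P,Q)$ if:

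1. adding any point of $c$ to $P\cup Q$ creates a chain longer than $f_0$;
2. $\Pr_Y[f=f_0\mid P,Q]\ge1/2$.

**Lemma 4.** *For a deterministic protocol with $s'$-bit messages, one can mark at most $32s'/p$ cells, depending only on $P$, so that the error probability is at least*
$$\frac p8\,\Pr[\text{some unmarked cell is decisive}].$$

*Proof.* Fix $P$, so the message $M$ is a function of $Y$. Call a message *bad for $c$* if $\Pr[\xi_c=1\mid M]<p/2$. Mark $c$ if bad messages have probability greater than $1/4$.

For $q\le p/2$, the relative entropy of $\mathrm{Ber}(q)$ with respect to $\mathrm{Ber}(p)$ is at least $(p-q)^2/(2p)\ge p/8$. A marked cell thus has $I(M;\xi_c)\ge p/32$. Since the $\xi_c$ are independent, $\sum_cI(M;\xi_c)\le s'$. This bounds the number of marked cells.

Now fix $Q$ for which an unmarked cell $c$ is decisive, and consider a message that is not bad for $c$. If Bob answers $f_0$, he is wrong whenever $\xi_c=1$. Otherwise, he is wrong whenever $f=f_0$. In both cases his conditional error is at least $(p/2)\Pr[f=f_0\mid M]$. Summing over these messages gives at least $(p/2)(1/2-1/4)$. ∎

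### A.4 Proof of Theorem 2

We may assume that $5\delta<3\gamma$ and $\delta<1/10$. Set
$$t_1=T/2,\qquad t_0=t_1-N^{-\delta},\qquad h=\lfloor(\log T)^{1/4}\rfloor,\qquad r=2h^2.$$
The cells are $c_v=(t_0,t_1]\times(v,v+1]$ for integers $v$ with $|v-T/2|\le N/4$. Thus $p=(1+o(1))N^{-\delta}$. Define
$$A(y)=L([0,t_0]\times[0,y]),\qquad B(y)=L((t_1,T]\times(y,T]),$$
so that $f_0=\max_y(A(y)+B(y))$.

Let $\mathrm{Peak}_v$ be the event that
$$f_0=A(v)+B(v+1)\qquad\text{and}\qquad A(y)+B(y)\le f_0-h\ \text{ for all }y\notin[v-r,v+2].$$
Call the past *steady* if $A(b)-A(a)\ge(b-a)/4$ for all $0\le a<b\le T$ with $b-a\ge\log^2T$.

**Lemma 5.** *If the past is steady and $\mathrm{Peak}_v$ holds, then $c_v$ is decisive.*

*Proof.* A point of $c_v$ gives a chain of length $A(v)+1+B(v+1)$, which proves the first condition.

With probability $1-o(1)$, the slice has no point with height in $[v-r,v+2]$, and has at most $C_\delta$ points in every height interval of length $\log^2T$. Assume this. Consider a chain that uses $\nu\ge1$ slice points, with lowest height $a$ and highest height $b$. Its length is at most $A(a)+\nu+B(b)$.

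If $b-a\le\log^2T$, this is at most $A(a)+B(a)+C_\delta\le f_0$. Otherwise $\nu\le(b-a)/4\le A(b)-A(a)$, so the length is at most $A(b)+B(b)\le f_0$. Hence $f=f_0$. ∎

To create a peak, the future must compensate for the fluctuations of a past that is already fixed. The next lemma bounds the cost of doing so on one side of the peak.

**Lemma 6 (Staying clear of a random wall).** *Fix $K_1,K'>0$. There is $K_2$ such that the following holds for $\sigma\in\{-1,1\}$, $\ell\in[N/3,N/2]$ and $|\lambda-1|\le K'/\sqrt N$. Let $U,W$ be independent Poisson counting processes with rates $1$ and $\lambda$. Put $Z=h^2+\sigma(U-W)$, and let $E$ be the event*
$$\min_{[0,\ell]}Z\ge h,\qquad Z(\ell)\ge K_1\sqrt N,\qquad\sup_{y\le\ell}|U(y)-y|\le K_2\sqrt N .$$
*Then $\Pr[E\mid W]\ge\frac12N^{-1-\delta}$ with probability at least $0.99$ over $W$.*

*Proof.* Let $\tau$ be the first time $Z=h$, or $\ell$ if that is earlier. Define a law $\mathbb Q$ by sampling $W$ as before and giving $U$ the intensity $1+\sigma b(y)$, where
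$$b(y)=\frac2{Z(y-)}+\frac{\kappa}{\sqrt N}+\sigma(\lambda-1)\quad\text{for }y\le\tau,\qquad b(y)=0\quad\text{for }y>\tau .$$
Here $\kappa$ is a large constant. Before $\tau$, the process $Z$ makes unit jumps at total rate $2+o(1)$ and has drift $2/Z+\kappa/\sqrt N$. Since $Z\ge h\to\infty$, Taylor expansion shows that its generator $\mathcal L$ satisfies
$$\mathcal LZ^{-1/2}\le\left(-1+\tfrac34+o(1)\right)Z^{-5/2},\qquad\mathcal L\ln Z\ge(1-o(1))Z^{-2},\qquad\mathcal LZ^2\le7+\kappa+\kappa Z^2/N .$$

By the first inequality and optional stopping, $Z$ reaches $h$ with probability at most $h^{-1/2}=o(1)$. By the third and Gronwall's inequality, $\mathbb E_{\mathbb Q}Z(\tau)^2=O(N)$.

If $\tau=\ell$, the drift contributes at least $\kappa\sqrt N/3$ to $Z(\ell)$. The martingale part has variance at most $3N$. So a large $\kappa$ makes $Z(\ell)\ge K_1\sqrt N$ as likely as we wish. The stopped process $Z$ is a submartingale, so Doob's inequality bounds its supremum, and also that of $|W(y)-y|$, on the scale $\sqrt N$. Choosing $\kappa$ and then $K_2$ large gives $\mathbb Q[E]\ge0.999$.

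It remains to bound the likelihood ratio. Let $S=\int_0^\tau Z^{-2}\,dy$. The second generator inequality gives
$$(1-o(1))S\le\ln Z(\tau)-M,$$
where $M$ is the terminal value of a mean-zero martingale and $\mathbb E_{\mathbb Q}M^2\le C\,\mathbb E_{\mathbb Q}S$. Taking expectations gives $\mathbb E_{\mathbb Q}S=O(\ln N)$. Chebyshev's and Markov's inequalities then give $S\le(\frac12+o(1))\ln N$ with probability $1-o(1)$. On that event,
$$\int b^2\,dy\le\big(2\sqrt S+O(1)\big)^2\le(2+o(1))\ln N .$$

For fixed $W$, the log-likelihood ratio of the new law of $U$ to its original law is
$$\Lambda=\int\ln(1+\sigma b)\,dU-\int\sigma b\,dy .$$
Under $\mathbb Q$, it equals $(\frac12+o(1))\int b^2\,dy$ plus a martingale term of variance $O(\ln N)$. So $\Lambda\le(1+\delta)\ln N$ with probability $1-o(1)$.

By Markov's inequality, with probability at least $0.99$ over $W$, the event $E\cap\{\Lambda\le(1+\delta)\ln N\}$ has conditional $\mathbb Q$-probability at least $1/2$. For such $W$,
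$$\Pr[E\mid W]=\mathbb E_{\mathbb Q}[\mathbf 1_Ee^{-\Lambda}\mid W]\ge\tfrac12N^{-1-\delta}.\qquad∎$$

The jumps of $B$ are not exactly Poisson, and an additive approximation error could swamp such a small probability. We therefore compare the two laws multiplicatively.

**Lemma 7 (Many heights can be queried).** *For each cell $c_v$, with probability at least $1/20$ over $P$, the past is steady and $\Pr[\mathrm{Peak}_v\mid P]\ge N^{-2-3\delta}$.*

*Proof.* Let $J=(T/2-N,T/2+N]$ and $J^+=[T/2-3N,T/2+3N]$. Center the profiles by
$$\widetilde A(y)=A(y)-T-(y-T/2),\qquad\widetilde B(y)=B(y)-T+(y-T/2).$$

**Step 1: Choose the past.** For large constants $K'$ and $K$, there are Poisson counting functions $W_\pm$ of rates $1\pm K'/\sqrt N$ such that the following hold together with probability at least $0.95$:

- on $J^+$, the increments of $A$ lie between those of $W_-$ and $W_+$, and $|\widetilde A|\le K\sqrt N$;
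- the past is steady;
- given $P$, the future satisfies the following with probability at least $1/2$:
$$|\widetilde B|\le K\sqrt N\ \text{ on }J^+,\qquad f_0\le2T+K\sqrt N. \tag{2}$$

Indeed, Fact 2 gives the comparison of increments. Together with Fact 1 at $y=T/2$ and Doob's inequality, this bounds $\widetilde A$. The same argument bounds $\widetilde B$ after rotating the square. Fact 2 with $\lambda=1/2$ gives steadiness, and Fact 1 bounds $f_0\le f$.

Require also that $W_+$ has no jump in $(v,v+2]$, which has probability at least $0.13$, and that $W_-$ has at least $h^2$ jumps in $(v-r,v]$, which has probability $1-o(1)$. Finally, require the conclusion of Lemma 6 with $K_1=4K$ for two walls:

- $W_+$, read from $v+2$ up to $v+N/2$, with $\sigma=1$;
- $W_-$, read from $v-r$ down to $v-N/2$, with $\sigma=-1$.

All requirements hold with probability at least $0.13-0.05-0.02-o(1)>1/20$. Fix such a past and walls. The remaining probabilities are over the future.

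**Step 2: Encode the future by a tableau.** Apply Robinson–Schensted insertion to the points of $Q$ in decreasing order of height, using minus their times as letters. Label each box by the height of the point whose insertion created it.

Given the number of points, the heights are independent of the uniform permutation that they induce. Given its shape, the recording tableau of a uniform permutation is uniform. Hence, given the shape, the labels are uniformly distributed on the set of labelings in $[0,T]$ that decrease along rows and columns.

By Schensted's theorem, $B(y)$ counts the first-row labels above $y$. Let $G(y)$ count the second-row labels above $y$, and center it in the same way as $B$. Apart from being ordered, the first-row labels are constrained only by $B\ge G$.

**Step 3: Lift the first row.** Let $\psi$ be the increasing map that equals $y+4K\sqrt N$ for $|y-T/2|\le2N$, equals $y$ outside $J^+$, and is linear on the two intervals in between. Apply $\psi$ to every first-row label. Since $\psi(y)\ge y$, this maps valid labelings injectively to valid labelings.

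Under (2), each of the two intermediate intervals contains $N\pm2K\sqrt N$ first-row labels. The Jacobian is therefore at least
$$\left(1+\frac{4K}{\sqrt N}\right)^{N-2K\sqrt N}\left(1-\frac{4K}{\sqrt N}\right)^{N+2K\sqrt N}\ge c .$$
The new centered profile is $\widetilde B(\psi^{-1}(y))+y-\psi^{-1}(y)$, and $G$ is unchanged. By change of variables, the following event $\mathcal G$ has probability at least $c$:

- $\widetilde G\le K\sqrt N$ on $J$;
- $3K\sqrt N\le\widetilde B\le5K\sqrt N$ at both endpoints of $J$;
- $A+B\le2T+6K\sqrt N$ outside $J$.

Condition on the shape and on all labels except the first-row labels in $J$. This determines whether $\mathcal G$ holds, and we assume that it does. The remaining $k=2N+O(\sqrt N)$ labels have the law of $k$ independent uniform points of $J$, conditioned on $B\ge G$. Any event contained in $\{B\ge G\}$ is at least as likely under this law as without the conditioning.

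It thus suffices to bound the probability of $\mathrm{Peak}_v\cap\{B\ge G\}$ for $k$ independent uniform jumps. We view these as a rate-one Poisson process on $J$ conditioned to have $k$ points.

**Step 4: Build the peak.** Let $J_0=(v-N/2,v+N/2]$ and $V=A(v)+B(v+1)$. For an unconditioned Poisson process on $J_0$, require:

- no jump in $(v-r,v+1]$;
- exactly $h^2$ jumps in $(v+1,v+2]$;
- the event $E$ of Lemma 6 on each of the two remaining intervals.

These events are independent. Their intersection $E_v$ has probability at least $N^{-2-2\delta-o(1)}$.

On $E_v$, we have $A+B\le V$ throughout $[v-r,v+2]$. On either side of this interval, the comparison of increments shows that $V-A-B$ is at least the process $Z$ of Lemma 6. So $A+B\le V-h$ on the rest of $J_0$, and $A+B\le V-4K\sqrt N$ at the endpoints of $J_0$. Also $|\widetilde B(y)-\widetilde B(v+1)|\le K_3\sqrt N$ on $J_0$, where $K_3=K_2+1$.

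The set $J\setminus J_0$ consists of two intervals, each of length at least $N/4$. Given a configuration in $E_v$, require that the total number of jumps is $k$ and that
$$(K_3+10K)\sqrt N\le\widetilde B(v+1)\le(K_3+10K+1)\sqrt N .$$
This allows $\Theta(\sqrt N)$ values for the left count and then determines the right count. Both are within $O(\sqrt N)$ of their means. By Stirling's formula, the probability is at least $c/\sqrt N$. Given these counts, with probability at least $c$ the function $\widetilde B$ stays within $K\sqrt N$ of its chord on both intervals.

The conditioning event that the total is $k$ has probability at most $C/\sqrt N$. So under the conditioned law, all our requirements hold with probability at least $c\Pr[E_v]$.

We check that they imply the desired event. We have $\widetilde B\ge10K\sqrt N$ on $J_0$ and $\widetilde B\ge2K\sqrt N$ on $J\setminus J_0$, so $B\ge G$. Moreover,
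$$V=2T+\widetilde A(v)+\widetilde B(v+1)-1\ge2T+9K\sqrt N .$$
On $J\setminus J_0$, the chord condition and the endpoint bounds give
$$A+B\le\max\big(2T+7K\sqrt N,\ V-K\sqrt N\big)\le V-h .$$
Outside $J$, the event $\mathcal G$ gives the same conclusion. Hence $f_0=V$ and $\mathrm{Peak}_v$ holds. Multiplying by $\Pr[\mathcal G]\ge c$ proves the lemma. ∎

**Completing the proof.** Take the protocol of Lemma 3 and suppose that $s'\le N^{1-2\delta}$. Lemma 4 marks $o(N)$ cells. By Lemma 7, the expected number of cells satisfying its conclusion is at least $(N/2-1)/20$. So the expected number of unmarked such cells is $\Omega(N)$.

At most $r+3$ events $\mathrm{Peak}_v$ can hold at once, because each makes $v$ a maximizer of $A+B$ and confines all maximizers to $[v-r,v+2]$. Lemmas 3, 4 and 5 therefore give
$$C(\varepsilon+1/n)\ \ge\ \frac p8\cdot\frac{\Omega(N)\,N^{-2-3\delta}}{r+3}\ \ge\ N^{-1-5\delta}.$$
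This is impossible, since $\varepsilon\le N^{-1-3\gamma}$ and $1/n=N^{-3}$. Thus $s\ge N^{1-2\delta}-O(\log n)\ge n^{1/3-\delta}$. ∎

### A.5 Proof of Theorem 3

Let $\eta>0$ be a small constant and put $\theta=\eta/100$. Place $\lfloor T/(4\theta)\rfloor$ consecutive slices of duration $\theta$ in $(T/4,T/2]$, and divide each into cells of height $\eta/2$. Then $p$ is a positive constant. Each slice has its own past, future, protocol and marked cells. Write $\operatorname{avg}$ for the average over slices.

**Decisive cells are common.** A *gap* of a chain is the open rectangle between two consecutive points. Let $j=\lceil T/10\rceil$. The expected number of $k$-point chains in which $j$ specified gaps have height less than $\eta$ is at most
$$\frac{T^k}{k!}\cdot\eta^j\frac{T^{k-j}}{(k-j)!}\le e^{2T}\eta^j .$$
Sum over $k\le3T$ and over the at most $8^T$ choices of gaps. For small $\eta$ the sum tends to zero. The same argument applies to gaps of duration less than $\eta$.

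By (1), a longest chain has $(1/2+o(1))T$ gaps in the time range of our slices. So with probability $1-o(1)$, at least $T/4$ of these have both sides at least $\eta$. Each such gap contains a full cell in at least $\eta/(2\theta)$ slices. The chain avoids those slices, so these cells satisfy the first condition for being decisive. On average, a slice therefore has such a cell with probability at least $\eta/3$.

If $f>f_0$, every longest chain meets the slice. Since $\mathbb Ef=(2+o(1))T$, we get $\operatorname{avg}\Pr[f>f_0]\le9\theta$. By Markov's inequality, the second condition fails with average probability at most $18\theta$. Hence
$$\operatorname{avg}\Pr[\text{some cell is decisive}]\ge\eta/7. \tag{3}$$

**Decisive cells are hard to predict.** Let $\pi_c=\Pr[c\text{ is decisive}\mid P]$, and let $n_c$ be the number of points in $c$. Write $f^{+z}$ for the length of a longest chain after adding a point $z$. The Mecke formula for Poisson processes gives
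$$\operatorname{Cov}(f,n_c\mid P)=\int_c\mathbb E[f^{+z}-f\mid P]\,dz\ \ge\ |c|\,\pi_c/2 .$$
The counts $n_c$ are independent with variance $|c|$. By Bessel's inequality,
$$\operatorname{Var}\big(\mathbb E[f\mid P,Y]\ \big|\ P\big)\ge\frac{|c|}4\sum_c\pi_c^2 .$$

The differences $\mathbb E[f\mid P,Y]-\mathbb E[f\mid P]$ for successive slices are orthogonal martingale increments. Their variances sum to at most $\operatorname{Var}f$, which is $O(T^{2/3})$ by Fact 1. There are $\Theta(T)$ slices, so
$$\operatorname{avg}\mathbb E\sum_c\pi_c^2=O(T^{-1/3}).$$

The marked cells are determined by $P$, and there are $O(s')$ of them. Cauchy–Schwarz gives
$$\operatorname{avg}\Pr[\text{some marked cell is decisive}]\le C\sqrt{s'T^{-1/3}} .$$
If $s'\le cT^{1/3}$ with $c$ small, this is at most $\eta/14$. By (3), some slice then has an unmarked decisive cell with probability at least $\eta/14$. Lemmas 3 and 4 give $C(\varepsilon+1/n)\ge p\eta/112$, which fails for a sufficiently small constant $\varepsilon$. Since $T^{1/3}=n^{1/6}$, the theorem follows. ∎

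### A.6 Proof of Theorem 4

Fix the model's random string by averaging, and use the index model. If the point set is regular and has no equal tokens, then for every $i$,
$$\left|\mathrm{dp}(i)-2\sqrt{(i/T)\,y_i}\right|\le CT^{1/3}\log^2T .$$
For $i\ge\alpha n/2$, a proposed value of $\mathrm{dp}(i)$ thus confines $y_i$ to an interval of length $O_\alpha(T^{1/3}\log^2T)$. This interval has probability at most $n^{-1/4}$.

The model can output at most $2^s$ lists. For a fixed list to have $\alpha n$ correct entries, at least $\alpha n/2$ of the independent heights must fall in their prescribed intervals. A union bound over lists and sets of positions gives
$$\tfrac12-o(1)\le2^s\cdot2^n\cdot n^{-\alpha n/8}.$$
Taking logarithms proves the theorem. ∎
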